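# Online Placement of Container Clusters Without the Small-Demand Assumption

Claude

*Autonomous unpublished manuscript*

***Abstract*—Logarithmic guarantees for online container cluster (CC) placement usually require every cluster to be small relative to capacity. We determine the cost of dropping this requirement. Suppose that a placement uses at most $d$ resources for at most $L$ time slots, value-to-demand ratios lie in $[1,U]$, and the nonzero demands of one placement differ by a factor of at most $\kappa\le U$. Each demand is at most $1/W$ of its capacity, where $W=1$ is allowed. Put $n=\log(4LU)$ and $G=1+\log(2L)\log\kappa/(Wn)$. For each fixed $d\ge2$, given an $\alpha$-approximate one-shot placement algorithm, we obtain a randomized online algorithm with competitive ratio $O(\alpha nG^{1-1/(d-1)}\log^3n)$ against an oblivious adversary. For $L\le U$ we prove a lower bound of $\Omega(nG^{1-1/(d-1)}/\log n)$, using advance reservations and many resource types. In particular, for fixed $d$, $L=U$, exact one-shot placement and unrestricted demands, the optimal ratio is $(\log U)^{2-1/(d-1)}$ up to powers of $\log\log U$.**

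***Index Terms*—Container clusters, online algorithms, advance reservations, randomized rounding.**

## I. Introduction

A cloud provider that hosts container clusters must decide, as each request arrives, whether to serve it and where to put its containers. An accepted cluster holds computing resources and link bandwidth throughout its service interval, which may lie in the future.

Zhou, Li and Wu [1] treat this problem by posting resource prices and calling an $\alpha$-approximate one-shot placement algorithm. Their main result, Theorem 5 of [1], states a competitive ratio of $\alpha\ln\lambda$, where $\lambda=2(\alpha U+1)$. It assumes that each demand is at most $1/\log\lambda$ of capacity. Its Assumption 1 further takes demands to be infinitesimal.

That ratio needs a correction. Lemma 8 of [1] requires $\beta\ge\ln\lambda\cdot\lambda^x/(\lambda^x-1)$ at every utilization $x>0$, and no finite $\beta$ satisfies this. In fact no ratio independent of the maximum duration $L$ is possible (Theorem 4 below). The correct small-demand benchmark is $O(\alpha\log(dLU))$, which follows by the methods of [2]–[4].

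We remove both assumptions on demand size. Large demands cause a new difficulty: one short reservation can block a long and valuable one. The usual remedy serves one random duration class and pays an extra factor of $\log L$. We show how much of this factor can be avoided. Throughout this summary $d$ is fixed, the adversary is oblivious, and $n$ and $G$ are as in the abstract.

**First**, we select requests along a random line in the plane of log-density and log-duration. This gives the ratio $O(\alpha nG\log\log4U)$ (Theorem 2). When $\kappa=O(1)$, it equals $O(\alpha n\log\log 4U)$ even if a single cluster can fill a resource. Under the first assumption of [1] alone, the ratio is $O(\alpha n)$.

**Second**, we let each resource choose among several parallel lines. This gives our main result, the ratio $O(\alpha nG^{1-1/(d-1)}\log^3n)$ (Theorem 3).

**Third**, we prove that for $L\le U$ and $\alpha=1$ the main result is optimal up to a factor $O(\log^4n)$ (Theorem 5). For $L=U=\kappa$ and $W=1$, the optimal ratio therefore has order $\log U$ for two resources per placement, $\log^{3/2}U$ for three, and $\log^{5/3}U$ for four, up to powers of $\log\log U$.

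Sec. II discusses earlier work and Sec. III gives the model. Sec. IV develops the selection procedures, which Sec. V uses in the online algorithm. Sec. VI proves the lower bounds, and Sec. VII concludes.

## II. Related Work

Awerbuch *et al.* [2] introduced exponential prices for admission control with small demands. Buchbinder and Naor [3] developed the primal-dual form of the method. Even *et al.* [4] applied it to virtual network embedding with durations and approximate oracles. For large demands, their algorithm either exceeds capacities or serves requests fractionally. Our price update is a variant of theirs. Sun *et al.* [5] give order-optimal ratios for knapsacks with departures and small items.

For large demands, Awerbuch *et al.* [6] classify requests and serve a random class, losing a logarithmic factor for each classified parameter. Zhang *et al.* [7] obtain the product of the logarithms of the density and duration ranges for reserved cloud instances. Krysta and Vöcking [8] oversell resources and then thin the allocation at random, and we use this two-stage design. For several resources with advance reservations, the best earlier guarantee we know comes from combining these techniques. It is a product of order $\log L\cdot\log(LU)$ for fixed $d$. Our bounds improve on this product, and we know of no earlier superlogarithmic randomized lower bound for fixed $d$. Some dependence on $d$ is unavoidable [9], and we do not optimize it.

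Two further ideas are borrowed. The averaging over slopes in Lemma 2 is a discrete form of Kaufman's projection argument [10]. Presenting nested intervals from short to long comes from the stochastic lower bounds of Im and Wang [11] and Chawla *et al.* [12].

## III. System Model

We use the scheme formulation, ILP (2), of [1]. Each type of computing resource in each zone, and each link, is a resource $m$ with capacity $C_m$. Request $i$ has a value $b_i>0$, an interval $T_i$ of $\tau_i$ consecutive slots, and a set $\zeta_i$ of placement schemes. As in [1], $T_i$ may begin after the request arrives. Scheme $l$ consumes $f_m^{il}$ units of resource $m$ in every slot of $T_i$.

On arrival, a request is irrevocably rejected or assigned one scheme. Capacities must hold in every slot, and the goal is to maximize the accepted value. The *competitive ratio* is the supremum of $OPT/\mathbb E[ALG]$ over inputs fixed in advance.

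The following bounds are known to the algorithm.

- Every duration satisfies $\tau_i\le L$.
- Every nonzero demand satisfies $1\le b_i/f_m^{il}\le U$.
- Every scheme uses between $1$ and $d$ resources, where $d\ge2$. For $V$ containers and $K$ resource types, $d=KV+V^2$ suffices.
- The nonzero demands of one scheme differ by a factor of at most $\kappa\le U$. The choice $\kappa=U$ is always valid.
- Every demand satisfies $f_m^{il}\le C_m/W$ for an integer $W\ge1$. The choice $W=1$ is no restriction.

Given prices $p_{m,t}\ge0$, a scheme costs $\sum_m\sum_{t\in T_i}f_m^{il}p_{m,t}$. As in Theorem 5 of [1], we assume a subroutine $A_{sub}$ that returns a scheme in $\zeta_i$ of cost at most $\alpha$ times the minimum.

Logarithms are binary, and $O_d$ and $\Omega_d$ hide constants that depend only on $d$. Define

$$n=\log(4LU),\qquad \eta=\frac{\log 2L}{n}<1,\qquad G=1+\frac{\eta\log\kappa}{W},\qquad \omega=\min\Big\{\frac W\eta,\,n\Big\}\ge1 .$$

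We use three standard inequalities [13].

- **(P1)** A sum of independent variables in $[0,\beta]$ with mean at most $\mu\le a$ reaches $a$ with probability at most $(e\mu/a)^{a/\beta}$.
- **(P2)** Suppose that changing the $j$th of several independent variables changes $S$ by at most $c_j$. Then $\Pr[S\ge\mathbb ES+a]\le\exp(-2a^2/\sum_jc_j^2)$.
- **(P3)** Consider $N$ sums, each of at most $k$ independent variables in $[0,W]$. The expected maximum of the $N$ centered sums is at most $W\sqrt{(k\ln N)/2}$.

## IV. Selection Algorithm Design

### A. Thin Sequences

In this section the schemes have already been chosen, and capacities are scaled to 1. An *item* $i$ has a value $b_i$, an interval $T_i$, and a set $M_i$ of at most $d$ resources. On $m\in M_i$ it has *size* $0<s_{im}\le\min\{0.6,1/W\}$ and *density* $\rho_{im}=b_i/s_{im}$.

The *load* of a set at $(m,t)$ is the total size on $m$ of its items that contain slot $t$. We write $b(F)$ for the total value of $F$.

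*Definition 1:* A sequence of items is *thin* if the following holds for all $(m,t)$ and all $r\ge\log2d$. Any subset whose densities on $m$ differ by a factor of at most $2^r$, and whose durations differ by a factor of at most $2^r$, has load at most $16r$ at $(m,t)$.

Thinness survives deleting items, and deleting resources from an item. We often use the following fact.

**(E)** If an interval meets an interval $J$ and is at least as long as $J$, then it contains an end slot of $J$.

A *selector* is a randomized online procedure that selects items from a fixed sequence $F$. It has

- *load* $\gamma$ if the selected set always has load at most $\gamma$ at every $(m,t)$;
- *rate* $\pi$ if each item is selected with probability at most $\pi$;
- *loss* $R$ if the expected selected value is at least $b(F)/R$.

*Definition 2:* For $w\ge\log2d$, a *$w$-box* is a thin sequence whose durations lie in a known range $[\tau,2^{\eta w}\tau)$ and whose densities on each resource differ by a factor of at most $2^{2w}$.

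A $w$-box has load at most $32w$ everywhere. By (E), for every interval $J$ and resource $m$,

$$\sum\{s_{im}: m\in M_i,\ T_i\cap J\ne\emptyset,\ \tau_i\ge|J|\}\le64w. \tag{1}$$

The basic selector $A_{base}$ for a $w$-box draws $\nu$ uniformly from $\{0,\dots,\lceil\eta w/W\rceil-1\}$. It keeps the items with $\lfloor\log(\tau_i/\tau)/W\rfloor=\nu$. It *marks* each item independently with probability $q=2^{-31}d^{-10/W}/w$. A kept and marked item is selected if the load stays at most $0.7$.

*Lemma 1:* On a $w$-box, $A_{base}$ has load $0.7$, rate $1/w$, and loss $O(d^{10/W}w\lceil\eta w/W\rceil)$.

*Proof:* Only the loss needs proof. Condition on item $j$ being kept and marked. All kept items have duration at least $\lceil\tau_j/2^W\rceil$. Cut $T_j$ into at most $2^W$ segments of at most this length.

If $j$ is not selected, then for some $m\in M_j$ and some segment, the other kept and marked items meeting the segment have total size above $0.1$ on $m$. By (1) and (P1), each such event has probability at most $(640e\,wq)^{W/10}\le4^{-W}/d$. There are at most $d2^W$ events, so $j$ is selected with conditional probability at least $1/2$. □

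### B. Selecting Along a Random Line

We next combine box selectors. Let $F$ be thin. Suppose each item arrives with a *score* $\sigma_i>0$ such that, for a known $\delta\ge1$,

$$\rho_{im}/\rho_{jm}\le\delta\,\sigma_i/\sigma_j\qquad\text{whenever } m\in M_i\cap M_j. \tag{2}$$

Fix a width $w\ge\log(2d\delta)$. The *cell* of item $i$ is

$$(x_i,y_i)=\Big(\Big\lfloor\frac{\log\sigma_i}{w}\Big\rfloor,\ \Big\lfloor\frac{\log\tau_i}{\eta w}\Big\rfloor\Big).$$

The items of each cell form a $w$-box. Let $X,Y\ge0$ be integers such that $|x_i-x_j|\le X$ and $|y_i-y_j|\le Y$ whenever $i$ and $j$ share a resource. Put

$$Z=X+3Y+1,\qquad q'=\frac1{1+12800\,d\lceil\log(X+1)\rceil}.$$

**Algorithm 1** The selector $A_{line}$, given a box selector with load $\gamma$

1. Draw a slope $\theta\in[2,3]$ and an offset $c\in\mathbb Z_Z$ uniformly and independently. Item $i$ is *on the line* if $x_i+\lfloor\theta y_i\rfloor\equiv c\pmod Z$.
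2. Run an independent copy of the box selector on each cell.
3. *Propose* an item if it is on the line, its box selector selects it, and an independent coin of bias $q'$ succeeds.
4. Select a proposed item if the load stays at most $\gamma+0.1$.

*Lemma 2:* Suppose the box selector has load $\gamma\le0.9$, rate $1/w$ and loss $R$. Then $A_{line}$ has load $\gamma+0.1$, rate $1/(Zw)$ and loss $42RZ/q'$.

*Proof:* For every $\theta$, each item is on the line with probability $1/Z$. This gives the rate, and the expected proposed value is at least $q'b(F)/(RZ)$. The load is enforced in step 4.

Suppose $i$ and $j$ share a resource and are both on the line. The numbers $x_i+\lfloor\theta y_i\rfloor$ and $x_j+\lfloor\theta y_j\rfloor$ differ by less than $Z$, so they are equal. Hence, with $\Delta=y_i-y_j\ge0$,

$$2\Delta\le x_j-x_i\le3\Delta,\qquad|\theta\Delta-(x_j-x_i)|<1. \tag{3}$$

In particular, if $y_i=y_j$ then the two items lie in the same cell.

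*Blocking by longer items.* Call a proposed item $j$ *good* if, on each $m\in M_j$, the proposed items $i$ that meet $T_j$ and have $y_i>y_j$ have total size at most $0.05$. Condition on $j$ being proposed. The slope remains uniform. By (3), an item sharing a resource with $j$ and having $\Delta\ge1$ is proposed with probability at most $(2/\Delta)q'/w$.

Fix $m\in M_j$ and an integer $a\ge0$. Consider the items on $m$ that meet $T_j$, have $2^a\le\Delta<2^{a+1}$, and satisfy the first condition of (3). Their scores differ by a factor of at most $2^{4\cdot2^aw}$. Their densities on $m$, and their durations, therefore differ by a factor of at most $2^{5\cdot2^aw}$.

By (E) and thinness, these items have total size at most $160\cdot2^aw$. Their expected proposed size is thus at most $320q'$. Since $\Delta\le X$, at most $\lceil\log(X+1)\rceil$ values of $a$ occur. By Markov's inequality and a union bound over $M_j$, item $j$ fails to be good with probability at most

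$$20d\cdot320q'\lceil\log(X+1)\rceil\le1/2 .$$

The good items have load at most $\gamma+0.05\le1$ at every $(m,t)$. To see this, take a good item there with the least $y$. Those with the same $y$ lie in its cell and contribute at most $\gamma$. The others contribute at most $0.05$.

*Blocking by shorter items.* Suppose a good item $j$ is refused in step 4 because of $(m,t)$. Its own cell, including $j$, contributes at most $\gamma$ there. Items with larger $y$ contribute at most $0.05$. Hence the set $B_j$ of selected items at $(m,t)$ with $y_i<y_j$ has load above $0.05$.

For $i\in B_j$, (3) with the roles exchanged gives $x_i\ge x_j+2$. By (2), $\rho_{jm}\le\delta2^{-w}\rho_{im}\le\rho_{im}/(2d)$. Therefore

$$b_j=s_{jm}\rho_{jm}\le20s_{jm}\sum_{i\in B_j}s_{im}\rho_{jm}\le\frac{10}d\,s_{jm}\sum_{i\in B_j}b_i .$$

Charge $10s_{jm}b_i/d$ to each $i\in B_j$. By (E), every item that charges $i$ contains an end slot of $T_i$. Such items are good, so their total size on each resource of $i$ is at most 2. Thus $i$ is charged at most $20b_i$.

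The selected value is consequently at least $1/21$ of the good value. In expectation, the good value is at least half of the proposed value. □

### C. A Better Box Selector

The loss of $A_{base}$ contains the factor $\eta w/W$. We reduce it by treating large and tiny sizes differently. Large sizes are handled by $A_{line}$ at a finer width. Tiny sizes are handled by concentration, with the independence supplied by random labels on the resources.

For a $w$-box, put

$$v=\omega+\log(2d\,w^{10d}),\qquad X=Y=\lceil1280w/v\rceil,\qquad Z=4X+1 .$$

**Algorithm 2** The box selector $A_{hash}$

1. Draw $u$ uniformly from $\{1,\dots,2d\}$ and set $\epsilon=w^{-5u}$. A size is *large* if it exceeds $\epsilon$, and *tiny* if it is at most $\epsilon w^{-5}$. Discard every item that has a size of neither kind.
2. Toss a fair coin. On heads, keep the items with no tiny size and set $k=1$. On tails, keep the other items and set $k=\lceil X^{1/(d-1)}\rceil$.
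3. Give each resource an independent uniform label in $\{0,\dots,k-1\}$. An item inherits the labels of the resources on which it is large. On tails, add independent private labels until it has exactly $d-1$. Let $F_g$ consist of the kept items whose labels all equal $g$, with their tiny sizes deleted.
4. Draw one slope $\theta$ and one offset $c$. On each $F_g$, run $A_{line}$ with slope $\theta$, offset $c+g$, scores $b_i$, width $v$, bounds $X,Y$, and box selector $A_{base}$. All other coins are independent.
5. Select an item chosen in step 4 unless this would raise the load of tiny sizes above $0.1$ somewhere.

*Lemma 3:* There is a constant $w_0=w_0(d)$ with the following property. For $w\ge\max\{w_0,\omega\}$, on any $w$-box, $A_{hash}$ has load $0.9$, rate $1/w$, and loss

$$O_d\big((w/\omega)^{1-1/(d-1)}\,w\log^2w\big).$$

*Proof:* Take $w_0$ large enough that $v\le2w$. The $2d$ possible discarded ranges in step 1 are disjoint. Hence each item survives steps 1 and 2 with probability at least $1/4$. Condition on these steps, and let $F'$ be the set of kept items.

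*Large sizes.* Large sizes lie between $w^{-10d}$ and 1, so (2) holds in $F_g$ with $\delta=w^{10d}$. Two items that are large on a common resource have values within a factor $2^{2w+v}$ and durations within a factor $2^{\eta w}$. The bounds $X,Y$ are therefore valid.

Given the labels, each run in step 4 has a uniform slope and offset. Since $\eta\omega\le W$, we have $\lceil\eta v/W\rceil=O_d(\log w)$. By Lemmas 1 and 2, each run has load $0.8$ and loss

$$R'=O_d(v\log w\cdot Z\log w)=O_d(w\log^2w).$$

Different sets $F_g$ share no resource. Together with step 5, this gives total load $0.9$. An item of $F'$ belongs to some $F_g$ with probability $k^{-(d-2)}$. So step 4 chooses expected value at least $b(F')/(k^{d-2}R')$.

On heads, step 5 removes nothing, and the rate is at most $1/(Zv)\le1/w$.

*Tiny sizes.* Assume tails, and condition also on $\theta$ and $c$. Since $k\le Z$, each item is on the line with offset $c+g$ for at most one $g\in\{0,\dots,k-1\}$. Let $\xi_i$ indicate that such a $g$ exists, that all labels of $i$ equal it, and that $i$ is marked by $A_{base}$. Here we draw one mark per item in advance. Every item chosen in step 4 has $\xi_i=1$, and

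$$\mathbb E\xi_i\le k^{-(d-1)}/v\le1/(1280w).$$

This proves the rate.

Fix an item $j$. Cut $T_j$ into at most $2^{w+1}$ segments, none longer than the shortest item of the box. Fix a segment and a resource $m\in M_j$. Let $I$ be the set of items of $F'$ that meet the segment and are tiny on $m$, and put $S=\sum_{i\in I}s_{im}\xi_i$. By (1), $\sum_{i\in I}s_{im}\le64w$, so $\mathbb ES\le0.05$.

By (1) again, at most $64w/\epsilon$ items of $I$ are large on any one resource. Changing that resource's label changes $S$ by at most $(64w/\epsilon)\epsilon w^{-5}=64w^{-4}$. Changing a private label or a mark changes $S$ by at most $w^{-5}$.

Each $\xi_i$ depends on at most $d$ variables, so the bounded differences sum to at most $64dw$. Their squares sum to at most $4096dw^{-3}$. By (P2),

$$\Pr[S>0.1]\le\exp(-\Omega_d(w^3)).$$

If step 5 removes $j$, then $S>0.1$ for one of at most $d2^{w+1}$ choices of resource and segment. For large $w_0$, this has probability at most $2^{-w}$. The expected removed value is then at most $2^{-w}b(F')$. Since $k^{d-2}R'$ is polynomial in $w$, this is at most half of the expected chosen value, again for large $w_0$.

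Finally, $k^{d-2}=O_d((w/\omega)^{1-1/(d-1)})$, which gives the loss. □

## V. Online Algorithm Design

### A. Online Algorithm Framework

The online algorithm uses prices to build a shortlist, which may exceed the capacities. It then applies $A_{line}$ to the shortlist, with

$$\delta=2\kappa,\qquad X=\lfloor(\log U)/w\rfloor,\qquad Y=\lfloor n/w\rfloor .$$

There are two versions.

- *Version 1* uses $A_{base}$ and $w=\omega+\log(4d\kappa)$.
- *Version 2* uses $A_{hash}$ and $w=\omega+\log(4d\kappa)+w_0(d)$.

**Algorithm 3** The online algorithm $A_{online}$

Set all prices to zero. If $W=1$, declare each resource *exclusive* or *shared* by an independent fair coin. For each request $i$:

1. Call $A_{sub}$ to obtain a scheme $l$ and its cost $cost_i$. Reject if there is no scheme or if $cost_i>b_i$.
2. Add $i$ to the shortlist $F$. Let $M_i$ be the set of resources used by $l$, and let $\hat s_{im}=f_m^{il}/C_m$. For $m\in M_i$ and $t\in T_i$, set
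$$p_{m,t}\leftarrow(1+\hat s_{im})\,p_{m,t}+\frac{b_i}{d\tau_iC_m}.$$
3. If $W=1$, reject unless $\hat s_{im}>1/2$ on every exclusive $m\in M_i$ and $\hat s_{im}\le1/2$ on every shared $m\in M_i$.
4. Pass to $A_{line}$ an item with sizes $s_{im}=\min\{\hat s_{im},0.6\}$ and score $\sigma_i=b_i/\max_mf_m^{il}$. Accept $i$ with scheme $l$ exactly when the item is selected.

Prices are updated even if a shortlisted request is later rejected. The shortlist is therefore independent of the coins in steps 3 and 4. If $A_{sub}$ is randomized, we condition on its coins.

### B. Theoretical Analysis

*1) Feasibility and Running Time:*

*Theorem 1:* Both versions of $A_{online}$ respect all capacities. Each request takes one call to $A_{sub}$ and a number of real arithmetic operations polynomial in $d$, $L$ and $n$.

*Proof:* Step 4 of $A_{line}$ keeps the load, measured in the sizes $s_{im}$, at most 1. If $W\ge2$, or if $m$ is shared, these sizes are the true ones. On an exclusive resource all sizes exceed $1/2$, so at most one request occupies each slot, and it fits.

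A request touches at most $dL$ resource-slot pairs and one cell at each width. Labels and box selectors are created when first needed. □

*2) Competitive Ratio:* We show that the shortlist is valuable and thin.

*Lemma 4:* $OPT\le(1+2\alpha)\,b(F)$.

*Proof:* Shortlisting $i$ increases $\sum_{m,t}C_mp_{m,t}$ by at most $cost_i+b_i\le2b_i$. If $i\notin F$, each of its schemes cost more than $b_i/\alpha$ on arrival, and prices never fall. The schemes of an optimal solution respect the capacities, so at the final prices they cost at most $\sum_{m,t}C_mp_{m,t}\le2b(F)$ in total. Its requests outside $F$ therefore have value at most $2\alpha b(F)$. □

*Lemma 5:* The shortlist, with sizes $s_{im}$, is thin.

*Proof:* Fix $(m,t)$, $r\ge\log2d$, and a subset as in Definition 1 whose items all use $(m,t)$. We have $s_{im}\le\hat s_{im}\le2s_{im}$. So for some $\rho$ and $\tau$, the ratios $b_i/\hat s_{im}$ lie in $[\rho,2^{r+1}\rho]$ and the durations lie in $[\tau,2^r\tau]$.

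Each interval contains the window of $\lceil\tau/2\rceil$ slots ending at $t$, or the one starting at $t$. Consider the members containing a given window. Let $j$ be the last to arrive, and let $z$ be the sum of $\hat s_{im}$ over the others.

Put $a=\rho/(d2^r\tau)$. Each member satisfies $b_i/(d\tau_i)\ge\hat s_{im}a$. In every slot $t'$ of the window, its update therefore multiplies $C_mp_{m,t'}+a$ by at least $1+\hat s_{im}\ge2^{\hat s_{im}}$. It follows that

$$b_j\ge cost_j\ge\hat s_{jm}\cdot\frac\tau2\cdot a(2^z-1).$$

Hence $2^z-1\le4d\,4^r$, and $z\le2r+\log5d$. Adding $j$ itself and counting both windows, the load is at most $4r+2\log10d\le16r$. □

The scores lie in $[1,U]$, and $C_m\sigma_i\le\rho_{im}\le2\kappa C_m\sigma_i$. So (2) holds with $\delta=2\kappa$, and the bounds $X,Y$ are valid.

Let $\Gamma=2^d$ if $W=1$, and $\Gamma=1$ otherwise. Each shortlisted request survives step 3 with probability at least $1/\Gamma$. Suppose the box selector has loss $R$. Lemmas 2, 4 and 5, together with $Zw\le4n+w$, bound the competitive ratio by

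$$O\Big(\alpha\,\Gamma\cdot\frac Rw\cdot(n+w)\cdot\big(1+d\lceil\log(X+1)\rceil\big)\Big). \tag{4}$$

*Theorem 2:* Version 1 of $A_{online}$ has competitive ratio

$$O\Big(\alpha\,\Gamma\,d^{11/W}\,G\,(n+\log d)\,\big(1+d\lceil\log(X+1)\rceil\big)\Big).$$

In particular, the ratio is

- (a) $O_d(\alpha nG\log\log4U)$ for every $W\ge1$;
- (b) $O_d(\alpha n)$ if $W\ge\min\{\log U,\log2L\}$;
- (c) $O(\alpha\log(dLU))$ if $W\ge\log(2d\min\{L,U\})$.

*Proof:* We have $w=O(n+\log d)$ and

$$\lceil\eta w/W\rceil=O\big(G+(\log d)/W\big)=O(Gd^{1/W}).$$

Substituting Lemma 1 into (4) gives the general bound. Part (a) follows from $X\le\log U$.

Under the hypothesis of (b), $\omega\ge\log U$, so $X=0$. Also $\eta\log\kappa\le\min\{\log U,\log2L\}$, so $G\le2$. Under the hypothesis of (c) we have, in addition, $\Gamma=1$ and $d^{11/W}=O(1)$. □

The assumption $f_m^{il}/C_m\le1/\log\lambda$ of [1] permits $W=\lfloor\log\lambda\rfloor\ge\log U$, so it falls under part (b).

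*Theorem 3 (Main Theorem):* For every fixed $d\ge2$ and all $L$, $U$, $\kappa$ and $W\ge1$, Version 2 of $A_{online}$ has competitive ratio

$$O_d\big(\alpha\,n\,G^{1-1/(d-1)}\log^3n\big).$$

*Proof:* We have $w=O_d(n)$. Also $(\log\kappa)/\omega\le\max\{G-1,1\}$, so $w/\omega=O_d(G)$. Lemma 3 gives $R/w=O_d(G^{1-1/(d-1)}\log^2n)$. The last factor of (4) is $O_d(\log n)$. □

## VI. Lower Bounds

The instances below have one zone and one container per request, and each resource is a separate resource type. Every request has a single scheme, so the one-shot problem is trivial. Requests arrive in distinct slots before the service horizon begins. The bounds hold for randomized algorithms with unlimited computation.

*Lemma 6:* Consider a random input, independent of the algorithm, with phases $0,\dots,H-1$. Suppose that phase $\iota$ alone has expected optimum at least $2^\iota V$, and that the algorithm gains $2^\iota V\phi_\iota$ from it in expectation. Then the competitive ratio is at least $H/(2\sum_\iota\phi_\iota)$.

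*Proof:* The input may stop after any phase. A ratio $R$ therefore requires $R\sum_{j\le\iota}2^{j-\iota}\phi_j\ge1$ for every $\iota$. Sum over $\iota$. □

The first bound is the classical doubling argument (cf. [2], [6]).

*Theorem 4:* For every $W$, every online algorithm has competitive ratio at least $\frac12(1+\lfloor\log L\rfloor+\lfloor\log U\rfloor)=\Omega(n)$.

*Proof:* Use one resource of capacity $W$, unit demands, and $2^\ell$ slots, where $\ell=\lfloor\log L\rfloor$. In phase $\iota\le\ell$, divide the horizon into $2^\iota$ equal intervals and request each $W$ times at value 1. In phase $\ell+j$, for $1\le j\le\lfloor\log U\rfloor$, request each slot $W$ times at value $2^j$.

Phase $\iota$ has value $2^\iota W$ and exactly fills the capacity. Hence $\sum_\iota\phi_\iota\le1$, and Lemma 6 applies with $V=W$. □

For $U=\alpha=1$ and large $L$, this exceeds the ratio $\ln4$ stated in [1], however small the demands are.

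*Theorem 5:* Fix $d\ge2$ and let $L\le U$. For all $\kappa\le U$ and $W\ge1$, every online algorithm has competitive ratio

$$\Omega_d\big(n\,G^{1-1/(d-1)}/\log n\big)$$

on instances with sufficiently many resource types.

*Proof:* Put

$$r=d-1,\qquad Q=\lceil d^2n^5\rceil,\qquad h=\Big\lfloor\frac{\log L}{3\log Q}\Big\rfloor,\qquad z=\Big\lfloor\frac{\log\kappa}3\Big\rfloor .$$

If $h=0$, $z=0$, $W>n$ or $G\le2$, then $G=O_d(\log n)$ and Theorem 4 suffices. Otherwise put

$$g=\Big\lfloor\frac{\log U}{\log L}\Big\rfloor,\qquad N=2^z,\qquad P=QzN,\qquad\mu_*=(gW/z)^{1/r}.$$

The numbers $h,z,g,W$ all lie in $[1,n]$.

*The instance.* Every resource has capacity $W$. A *pool* consists of $r$ parts with $2rP$ resources each. The horizon has $Q^h$ slots. For $0\le c\le h$, divide it into *level-$c$ blocks* of $Q^c$ slots. A block $J$ of level $c<h$ lies in a parent $J^+$ of level $c+1$.

Each block of level below $h$ draws $P$ independent uniform *tuples*, each with one resource from every part. These are divided in a fixed way into $Q$ groups, each consisting of $z$ batches of $N$ tuples.

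There are $hg$ phases, numbered $\iota=cg+j$ with $0\le c<h$ and $0\le j<g$. In phase $\iota$, one *game* is played for each level-$c$ block $J$ and each of its groups, one game after another.

A game uses a new set $A_0$ of $N$ private resources. For $u<z$, let $A_{u+1}$ be a uniformly random half of $A_u$, so that $|A_z|=1$. In round $u=0,\dots,z-1$, the tuples of batch $u$ are assigned to $A_u$ in a fixed order, $2^u$ to each resource. Each tuple produces $W$ identical requests with

- interval $J$ and value $2^\iota Q^c$;
- demand 1 on each resource of the tuple;
- demand $2^{-u}$ on its private resource.

Each request uses $d$ resources. Durations are at most $L$, and the demands of a request differ by a factor of at most $\kappa$. Value-to-demand ratios lie between 1 and $2^{hg}Q^h2^z\le U$.

*The optimum.* With probability at least $1/2$, a tuple is disjoint from all other tuples of its block. In one phase, accept the requests of these tuples whose private resource lies in $A_u\setminus A_{u+1}$, where $u$ is their round. This is feasible, and it accepts at least $PW/4$ requests per block in expectation. So Lemma 6 applies with $V=Q^hPW/4$.

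Fix the algorithm's coins. Let $a_J$ be the number of accepted requests with interval $J$, and let $\operatorname{avg}_c$ denote the average over level-$c$ blocks. Then

$$\sum_\iota\phi_\iota=\frac4{PW}\sum_{c<h}\operatorname{avg}_c\mathbb E\,a_J. \tag{5}$$

*The private resources.* Given the history through round $u$ of a game, the element of $A_z$ is uniform in $A_u$. Each request accepted in that round therefore adds expected load $2^{-u}\cdot2^u/N=1/N$ to it. Its capacity is $W$. So, given all earlier games, a game accepts at most $NW$ requests in expectation. It always accepts at most $zNW$.

Block $J$ has $gQ$ games, and $gQNW=P\mu_*^r$. The deviations from the conditional means are orthogonal martingale differences. Hence

$$\mathbb E\,(a_J-P\mu_*^r)^+\le zNW\sqrt{gQ}\le PW\sqrt{n/Q}. \tag{6}$$

*The pool.* For a pool resource $m$ and a level-$c$ block $J$, let $\Lambda(m,J)$ be the maximum amount of $m$ reserved in any slot of $J$ just before phase $cg$. For $c=h$, measure it at the end of the input. Put

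$$\Delta_{J,m}=\Lambda(m,J^+)-\Lambda(m,J)\in\{0,\dots,W\},$$

and let $\mu_J$ be the average of $\Delta_{J,m}$ over the pool. Telescoping over the levels gives

$$\sum_{c<h}\operatorname{avg}_c\mu_J\le W. \tag{7}$$

An accepted request with interval $J$ occupies its tuple in every slot of $J$. Therefore

$$a_J\le S_J:=\sum_{\text{tuples }\mathbf m\text{ of }J}\ \min_{m\in\mathbf m}\Delta_{J,m}.$$

Call $J$ *light* if $\mu_J\le\mu_*$. Fix a block $J^+$ of level $c+1$, and condition on the input before phase $cg$. This fixes $\Lambda(\cdot,J)$ for its $Q$ children and leaves their tuples independent and uniform.

There are at most $(W+1)^{2r^2P}$ candidates for the vector $\Lambda(\cdot,J^+)$. For a fixed candidate, the light children are determined, and $\sum_{J\text{ light}}S_J$ is a sum of at most $QP$ independent variables in $[0,W]$.

The minimum of nonnegative integers is at most their product. By independence of the coordinates of a tuple and the arithmetic-geometric mean inequality, this sum has mean at most $\sum_{J\text{ light}}P\mu_J^r$. Applying (P3) to all candidates, we obtain for the actual vector

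$$\mathbb E\sum_{J\text{ light}}(a_J-P\mu_J^r)\le rPW\sqrt{Q\ln(W+1)}\le Q\cdot rPW\sqrt{n/Q}. \tag{8}$$

*Combining the bounds.* A light block has $\mu_J^r\le\mu_*^{r-1}\mu_J$. Every other block has $\mu_*^r\le\mu_*^{r-1}\mu_J$. Use (8) for the former and (6) for the latter. Since $(r+1)\sqrt{n/Q}\le n^{-2}$,

$$\operatorname{avg}_c\mathbb E\,a_J\le P\mu_*^{r-1}\operatorname{avg}_c\mathbb E\,\mu_J+PW/n^2 .$$

Sum over $c$, and use (7), $h\le n$ and $\mu_*^{r-1}\ge1/n$. By (5), $\sum_\iota\phi_\iota\le8\mu_*^{r-1}$. This holds for every fixing of the algorithm's coins, and hence in expectation. Lemma 6 now gives a ratio of at least

$$\frac{hg}{16}\Big(\frac z{gW}\Big)^{1-1/r}.$$

Finally, $hg\ge\log U/(12\log Q)=\Omega_d(n/\log n)$, and $z/(gW)\ge(G-1)/12\ge G/24$. □

## VII. Conclusion

For a fixed number of resources per placement, online CC placement needs no small-demand assumption. When $L\le U$ and the one-shot problem is solved exactly, the optimal randomized ratio is $nG^{1-1/(d-1)}$ up to powers of $\log n$. An approximate one-shot algorithm costs at most a further factor $O(\alpha)$. We have not closed the remaining $O(\log^4n)$ gap, optimized the dependence on $d$, or shown the upper bound to be tight when $\log L$ is much larger than $\log U$.

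## References

[1] R. Zhou, Z. Li, and C. Wu, "An efficient online placement scheme for cloud container clusters," *IEEE J. Sel. Areas Commun.*, vol. 37, no. 5, 2019.

[2] B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-competitive on-line routing," in *Proc. IEEE FOCS*, 1993, pp. 32–40.

[3] N. Buchbinder and J. Naor, "Online primal-dual algorithms for covering and packing," *Math. Oper. Res.*, vol. 34, no. 2, pp. 270–286, 2009.

[4] G. Even, M. Medina, G. Schaffrath, and S. Schmid, "Competitive and deterministic embeddings of virtual networks," arXiv:1101.5221, 2011.

[5] B. Sun, L. Yang, M. Hajiesmaili, A. Wierman, J. C. S. Lui, D. Towsley, and D. H. K. Tsang, "The online knapsack problem with departures," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 6, no. 3, 2022.

[6] B. Awerbuch, Y. Bartal, A. Fiat, and A. Rosén, "Competitive non-preemptive call control," in *Proc. ACM-SIAM SODA*, 1994.

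[7] J. Zhang, W. Ma, T. Qin, X. Sun, and T.-Y. Liu, "Randomized mechanisms for selling reserved instances in cloud," arXiv:1611.07379, 2016.

[8] P. Krysta and B. Vöcking, "Online mechanism design (randomized rounding on the fly)," in *Proc. ICALP*, 2012.

[9] T. Tröbst and R. Udwani, "Almost tight bounds for online hypergraph matching," arXiv:2402.08775, 2024.

[10] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, vol. 15, pp. 153–155, 1968.

[11] S. Im and Y. Wang, "Secretary problems: Laminar matroid and interval scheduling," in *Proc. ACM-SIAM SODA*, 2011.

[12] S. Chawla, J. B. Miller, and Y. Teng, "Pricing for online resource allocation: Intervals and paths," arXiv:1708.00043, 2017.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford Univ. Press, 2013.
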